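# How hard is Pandora's problem when prizes are weighted by rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Weitzman's search problem Pandora pays to open boxes holding independent prizes, and keeps the best prize she finds. Olszewski and Weber considered paying her $w_1$ times the best prize, plus $w_2$ times the second best, and so on. They found that their Pandora rule rarely survives this change. We ask whether a rule of any other kind can take its place.

Fix rational weights $w_1\ge w_2\ge\cdots\ge0$, computable in polynomial time. If they take at most two distinct values, a known reservation value rule is optimal. We prove that in every other case the problem is PSPACE-complete. One example is twice the best prize plus the second best. In these cases optimal policies do not always have polynomial-size circuits, unless $\mathrm{PSPACE}=\Sigma_2^p$. If the weights are also eventually constant, the optimal value has no fully polynomial approximation scheme, unless $\mathrm P=\mathrm{PSPACE}$.

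## 1 Weitzman's problem and rank-weighted prizes

### 1.1 Keeping more than the best prize

Pandora faces $n$ closed boxes. Opening box $i$ costs $c_i\ge0$ and reveals a prize $X_i\ge 0$. The prizes are independent and their distributions are known. She chooses each box in the light of what she has seen, and may stop at any time. If she has then opened a set $S$ of boxes, with prizes $\tilde x_1\ge\tilde x_2\ge\cdots$, her payoff is

$$u(x_S)-\sum_{i\in S}c_i,\qquad\text{where}\quad u(x_S)=\sum_{\ell=1}^{|S|}w_\ell\,\tilde x_\ell. \tag{1}$$

She wants to maximize its expectation.

Weitzman [14] solved the case $w=(1,0,0,\dots)$ by reservation values. Olszewski and Weber [9, 13] defined reservation values for general utilities. For nonincreasing weights in (1), their rule is optimal for all costs and distributions exactly when $w_2=w_3=\cdots$. Choi [4] has recently shown that a gross substitutes condition is necessary for any index rule to be always optimal, and that in general it is not sufficient.

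These results concern rules of a prescribed shape. They leave room for a rule that compares boxes in pairs, looks several steps ahead, or consults a table prepared in advance.

**Question 1.** *For which weights is there an optimal rule, of any kind, that is quick to compute or short to describe?*

### 1.2 Motivating applications

- A firm interviews for a senior post and a junior post, and ability counts double in the senior one. Then $w=(2,1,0,0,\dots)$.
- A buyer finishes viewing houses and then bids for them in order of preference until a purchase succeeds. Each purchase falls through independently with probability $q$. Then $w_\ell=(1-q)q^{\ell-1}$.
- A laboratory learns only after its pilot studies how many projects it can fund. Then $w_\ell$ is the probability that it can fund at least $\ell$.

### 1.3 Assumptions

**Assumption 1.** The weights $w_1\ge w_2\ge\cdots\ge0$ are rational, and $w_\ell$ can be computed in time polynomial in $\ell$.

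This holds throughout. The weights are fixed and are not part of the input. An *instance* lists the costs and finitely supported prize distributions, using rationals written in binary. Policies are deterministic, which loses nothing.

For a finite multiset $h$ of prizes, let $N_h(\tau)$ count those exceeding $\tau$. Then

$$u(h)=\int_0^\infty\big(w_1+\dots+w_{N_h(\tau)}\big)\,d\tau,\qquad u(h+x)-u(h)=\int_0^x w_{N_h(\tau)+1}\,d\tau. \tag{2}$$

Three consequences will be used.

First, $u$ is nondecreasing, so free boxes may as well be opened at the start.

Second, the expected utility of a collection of independent prizes can be computed in polynomial time. This is because $N_h(\tau)$ is a sum of independent Bernoulli variables.

Third, call $E[u(h+X_i)-u(h)]-c_i$ the *margin* of box $i$. By (2), margins never rise as prizes accumulate. A policy's expected gain is the expected sum of the margins of the boxes it opens, each taken at the moment of opening. So Pandora must continue if some margin is positive, and must stop if all margins are negative.

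Stopping is therefore easy. Scheduling is easy too when the prizes are certain, since it amounts to a maximum weight matching of boxes to ranks. Any difficulty must come from scheduling under uncertainty.

## 2 Two distinct weights, or three

The positive half of the answer is known. If all weights are equal, Pandora opens the boxes with $c_i<w_1EX_i$. Otherwise we have the following.

**Theorem 1** (known [7, 11]; see also [4, 9]). *Suppose $w_1=\dots=w_k>w_{k+1}=w_{k+2}=\cdots$. Put $c_i'=c_i-w_{k+1}EX_i$. If $c_i'\le0$, let $x_i^*=\infty$. Otherwise define $x_i^*$ by*
$$(w_1-w_{k+1})\,E(X_i-x_i^*)^+=c_i'.$$
*It is optimal to open boxes in decreasing order of $x_i^*$, for as long as the next $x_i^*$ exceeds the $k$th best prize in hand (zero if there are fewer than $k$). The optimal value can be computed in polynomial time.*

*Proof.* Absorb the term $w_{k+1}\sum_{i\in S}X_i$ into the costs. Boxes with $c_i'\le0$ are opened first and can then be treated as free. What remains is $w_1-w_{k+1}$ times the sum of the $k$ best prizes, less costs. For this problem [7, 11] prove that the rule is optimal, and that its value is $w_1-w_{k+1}$ times the expected sum of the $k$ greatest of the variables $\min(X_i,x_i^*)^+$. This is computable by (2). ∎

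Our main result says that one further distinct weight makes the problem as hard as any that can be solved in polynomial space.

**Theorem 2.** *Suppose the weights satisfy Assumption 1 and take at least three distinct values.*

*(a) It is PSPACE-complete to decide whether the optimal value of an instance is at least a given rational.*

*(b) If a polynomial-time algorithm implements an optimal policy for every instance, then $\mathrm P=\mathrm{PSPACE}$.*

*(c) If every instance has an optimal policy whose next action is computed, from the record of the search, by a circuit of size polynomial in the instance, then $\mathrm{PSPACE}=\Sigma_2^p$.*

*(d) Suppose also that the weights are eventually constant. If the optimal value can be approximated within a factor $1\pm\rho$, in time polynomial in the instance and $1/\rho$, then $\mathrm P=\mathrm{PSPACE}$.*

Part (c) allows unlimited time for finding the circuit, so it covers tables prepared in advance.

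Parts (a)–(c) apply to the house buyer for every fixed rational $q\in(0,1)$. At $q=0$ her problem is Weitzman's. All four parts apply to the firm with two posts.

## 3 A digression on games against nature

The proof passes through three auxiliary problems. For a problem $A$, write $V_A$ for its optimal value and $V_A(\sigma)$ for the value of a policy $\sigma$.

**Definition 1.** Problem $A$ *imitates* problem $B$ with scale $\kappa>0$ and error $\iota$ if there is a constant $C$ such that:

- (I1) $V_A\ge C+\kappa(V_B-\iota)$;
- (I2) each policy $\sigma$ for $A$ induces a policy $\sigma'$ for $B$ with $V_A(\sigma)\le C+\kappa(V_B(\sigma')+\iota)$.

A construction of $A$ is *efficient* if it produces $A$, $C$ and $\kappa$ in time polynomial in the length of $B$ and $\log(1/\iota)$. We always take $0<\iota<1$.

### 3.1 The formula game

Boolean variables are set in a given order. Some are *chosen* by the player, who sees all earlier values. The others are *random* and are set by fair coins. A list of *terms*, each a conjunction of literals, is given. The score is the number of true terms.

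A clause $l_1\vee\dots\vee l_r$ is the disjoint union of the terms $l_1,\ \bar l_1l_2,\ \dots,\ \bar l_1\cdots\bar l_{r-1}l_r$. So the score can be made to count the satisfied clauses of a CNF formula. We use two published facts.

- **(F1)** Deciding the truth of a quantified Boolean formula in prenex CNF is PSPACE-complete [12].
- **(F2)** There is a constant $\rho_0>0$ such that it is PSPACE-hard to approximate, within a factor $1\pm\rho_0$, the optimal expected number of satisfied clauses in this game. This is the theorem on MAX SSAT of Condon, Feigenbaum, Lund and Shor [5].

### 3.2 The queue problem

There are $J$ jobs and $T$ slots. The data are a number $\epsilon\in(0,\frac14]$, rewards $r_{jt}$, and amplitudes $\alpha_t\ge0$ with $\alpha_1=0$. Let $b_1,\dots,b_T$ be independent fair signs.

At the start of slot $t$ the player sees $\alpha_tb_t$. She may then run any jobs not yet run, in any order. If job $j$ is run in slot $t$, with $n_j$ jobs having been run before it, it earns

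$$(1-\epsilon)^{n_j}\,(r_{jt}+\alpha_tb_t).$$

Put $R=\max|r_{jt}|+\max\alpha_t$.

**Lemma 1.** *Given a formula game and $\iota$, one can efficiently construct a queue problem that imitates it with scale $\epsilon$ and error $\iota$. The numbers $J,T,R$ are polynomially bounded in the size of the game, and $1/\epsilon$ is polynomially bounded in that size and $1/\iota$.*

The proof is in Appendix A. Each job has two useful slots, and the set of jobs postponed to their second slots records a truth assignment.

## 4 Pandora keeps a timetable

Pandora has no slots, and may open any box whenever she wishes. We now show how to impose slots on her.

Since the weights take at least three values, there are ranks $k_1<k_2$ with
$$w_{k_1}>w_{k_1+1},\qquad w_{k_2}>w_{k_2+1}.$$
If the weights are eventually constant, take $k_2$ to be the last rank at which they drop. Define

$$\omega_i=w_{k_2+i},\qquad d=\omega_0-\omega_1>0,\qquad v(h)=\sum_{\ell\ge1}\omega_{\ell-1}\tilde h_\ell,$$

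where $\tilde h_\ell$ is the $\ell$th greatest element of $h$. As in (2),

$$v(x\mid h):=v(h+x)-v(h)=\int_0^x\omega_{N_h(\tau)}\,d\tau. \tag{3}$$

For $w=(2,1,0,\dots)$, $v$ is simply the maximum.

**The timetable problem.** There are $T$ periods, with lengths $\beta_t\in(0,1]$ and rents $\Gamma_1>\dots>\Gamma_T$. There are $J$ jobs. Job $j$ has a rebate $g_j$ and conceals a prize $X_j$. There are also gifts $Z_1,\dots,Z_T$, of which $Z_1$ is constant. Prizes and gifts are independent and have finitely supported distributions on $[0,L]$.

In period $t$ the player receives $Z_t$. She then opens any jobs she likes, one at a time, seeing their prizes. Finally she collects

$$\beta_t\Big[v(h_t)-\sum_{j\text{ opened so far}}(\Gamma_t-g_j)\Big],$$

where $h_t$ consists of all the gifts and prizes obtained so far.

**Lemma 2.** *Given a queue problem and $\iota$, one can efficiently construct a timetable problem with the same $J$ and $T$ that imitates it with some scale $\eta$ and error $\iota$. If $\omega_1=\omega_2=\cdots$, then $\beta_t=1$ and $\Gamma_t-\Gamma_{t+1}\ge d\epsilon$. In that case $L$, $|\Gamma_t|$, $|g_j|$ and $1/\eta$ are polynomially bounded in $J,T,R,1/\epsilon$ and $1/\iota$.*

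**Lemma 3.** *Given a timetable problem and $\iota$, one can efficiently construct an instance of (1) that imitates it with some scale $\theta$ and error $\iota$, where (I2) is asserted for optimal policies only. The greatest prize and $1/\theta$ are polynomially bounded in $J,T,L,1/\iota$ and the maxima of $|\Gamma_t|$, $|g_j|$, $1/\beta_t$ and $1/(\Gamma_t-\Gamma_{t+1})$.*

The proofs are in Appendices B and C. The two drops in the weights play different parts.

The drop at $k_1$ lets a very large prize end the search. When this happens, Pandora still collects $v$ on the small prizes she already holds. So a box with a small chance of the large prize acts as a period in which $v$ is paid out.

The drop at $k_2$ makes small prizes displace one another. A rising sequence of gifts then changes the worth of each job from period to period, in a way that we can prescribe through its prize distribution.

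## 5 Proof of Theorem 2

Start with a formula game of value $V_0$. Apply Lemmas 1, 2 and 3 in turn, with errors $\iota/3$, $\epsilon\iota/3$ and $\epsilon\eta\iota/3$. This gives an instance of (1) with optimal value $V$, and a computable constant $C$, such that with $\kappa=\epsilon\eta\theta$,

$$\Big|\frac{V-C}{\kappa}-V_0\Big|\le\iota. \tag{4}$$

Moreover, every optimal policy for the instance induces a strategy in the game whose expected score is at least $V_0-2\iota$.

The appendices show that this strategy is obtained by running the policy on a single path, determined by the values of the random variables. Each chosen variable is read off before any later random variable is revealed. The simulation takes polynomial time, given the policy.

*(a)* The dynamic programming recursion for (1) has depth $n$ and can be evaluated depth first. Every value in it is a rational whose denominator divides the product of the denominators in the instance and in $w_1,\dots,w_n$. So the problem is in PSPACE.

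For hardness, take a quantified formula with $N$ variables and $m$ clauses, and make its universal variables random. A strategy that always satisfies the formula has expected score $m$. Any other strategy has expected score at most $m-2^{-N}$. Put $\iota=2^{-N}/3$. By (4), the formula is true if and only if $V\ge C+\kappa(m-\iota)$. Now apply (F1).

*(b)* With this $\iota$, if the quantified formula is true then every optimal policy induces a strategy that always satisfies it, because $2\iota<2^{-N}$.

Given any quantified formula $\Phi$, let $\Phi'$ be a copy on fresh variables, and consider
$$\exists y\,\big[(y\to\Phi)\wedge(\bar y\to\neg\Phi')\big].$$
Put this in prenex CNF with $y$ outermost. It is true, and the only winning choice of $y$ is the truth value of $\Phi$. Simulating an optimal policy therefore decides $\Phi$.

*(c)* Under the hypothesis, a quantified formula is true if and only if there is a polynomial-size circuit with the following property: for all values of the universal variables, the simulation yields a satisfying assignment. (A circuit is rejected if it ever acts in a way that the simulation does not allow.) Necessity was shown in (b). Sufficiency holds because the simulation never uses a later universal variable to set an earlier existential one. This is a $\Sigma_2^p$ statement, so $\mathrm{PSPACE}=\Sigma_2^p$.

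*(d)* Here $\omega_1=\omega_2=\cdots$. Take $\iota$ to be a small constant. By the bounds in the three lemmas, $1/\kappa$ and the greatest prize are polynomially bounded in the size of the game. Hence so is $V$.

An approximation to $V$ with suitable inverse polynomial relative error thus has additive error at most $\kappa\iota$. By (4), it determines $V_0$ to within $2\iota$. For a nonempty list of nonempty clauses, $V_0\ge\frac12$. So (F2) gives $\mathrm P=\mathrm{PSPACE}$. ∎

## 6 Conclusions

Several variants of Weitzman's problem are known to be NP-hard. They include search in which a box can be taken unopened [6], search under precedence constraints [3], search with time-varying costs [2], and choosing the order of search when there is no recall [1]. Singla [11] proves hardness of approximation when an arbitrary submodular utility is part of the input. In Theorem 2 the utility is fixed, the prizes are independent, costs are constant, and the order is unrestricted. We know of no published hardness result for the utilities (1).

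Reducing from satisfiability against a random opponent is an idea of Papadimitriou [10], and (F2) has been used in this way for online matching [8]. The interchange argument in Appendix C is the classical one recalled in [13]. The new step is to build a timetable, and a memory, out of ordinary boxes.

Our instances use many distinct prize values. For eventually constant weights this is unavoidable unless $\mathrm{NP}=\mathrm{PSPACE}$. To see this, absorb the constant tail into the costs, so that only a bounded number of the best prizes matter. If there are boundedly many prize values, these best prizes change only boundedly often. Between changes an optimal policy follows a list. It is therefore a tree of lists of polynomial size, and the decision problem is in NP.

We have not shown that constant-factor approximation is hard. We also leave open whether Theorem 2 extends to the nonlinear utilities $\sum_\ell f_\ell(\tilde x_\ell)$ of [9], or to a concave function of the total prize.

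# Appendix

## A Proof of Lemma 1

Here $O(\cdot)$ hides factors polynomial in the size of the game. Let $M$ be one more than the number of terms.

**Jobs and slots.** There are three kinds of job, and each job $j$ has a number $\lambda_j$.

- Each variable $y$ has two *switches*: $S_y$ with $\lambda=M$, and $S_{\bar y}$ with $\lambda=2M$.
- Each occurrence of a literal in a term has a *wire*, with $\lambda=0$. Write $S(i)$ for the switch of the literal of wire $i$.
- Each term has a *tester* $K$, with $\lambda=-1$. Write $i\in K$ for the wires of that term and $|K|$ for their number.

Each job owns two slots. Slot 1 has no owner, and every other slot has exactly one. The owners are listed as follows. First, for each variable $y$ in order, comes the block

$$S_y,\quad\text{the wires of }y,\quad S_{\bar y},\quad S_y,\quad\text{the wires of }\bar y,\quad S_{\bar y}.$$

Then, for each term, comes the block

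$$K,\quad\text{the wires of }K,\quad K.$$

Call a schedule *regular* if every job is run in a slot it owns. Put $z_j=0$ if job $j$ is run in its first slot, and $z_j=1$ otherwise.

**The effect of queueing.** For a regular schedule, $-\sum_j\lambda_jn_j$ is a sum over pairs of jobs. Each pair contributes minus the $\lambda$ of whichever job is run later. Suppose the first slot of $i$ precedes that of $j$.

- If their slots are in the order $iijj$, the contribution is constant.
- If the order is $ijji$, it depends on $z_i$ alone.
- If the order is $ijij$, then $j$ is run first exactly when $z_i=1$ and $z_j=0$. The contribution is $-\lambda_j+(\lambda_j-\lambda_i)z_i(1-z_j)$, so $z_iz_j$ has coefficient $\lambda_i-\lambda_j$.

The pairs of the last kind, with their coefficients, are these:

| pair | coefficient |
|---|---|
| two wires | $0$ |
| a switch and one of its wires | the $\lambda$ of the switch |
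| $S_y$ and $S_{\bar y}$ | $-M$ |
| a wire and its tester | $1$ |

These are exactly the quadratic coefficients of

$$q(z)=\sum_K z_K\Big(\sum_{i\in K}z_i-|K|+1\Big)-\sum_{\text{wires }i}\lambda_{S(i)}\,z_i\,(1-z_{S(i)})-M\sum_y z_{S_y}z_{S_{\bar y}}.$$

Also $\sum_jn_j=\binom J2$. So we can compute polynomially bounded integers $e_j$ and $C_0$ such that, for every regular schedule,

$$\sum_je_jz_j-\sum_j(2+\lambda_j)\,n_j=C_0+q(z).$$

**Rewards.** Let $r_{jt}$ be $2+\lambda_j$ in the first slot of $j$, be $2+\lambda_j+\epsilon e_j$ in its second slot, and be zero elsewhere.

If $t$ is the first slot of $S_y$ for a random variable $y$, put $\alpha_t=\epsilon M$ and identify $y$ with $(1-b_t)/2$. All other amplitudes are zero. Note that

$$b_t(1-z_{S_y})=(1-y)-|z_{S_y}-y|.$$

Expanding $(1-\epsilon)^{n_j}$, we find that a regular schedule earns

$$\sum_j(2+\lambda_j)+\epsilon\Big[C_0+M\sum_{y\text{ random}}(1-y)+\hat q(z)\Big]+O(\epsilon^2), \tag{5}$$

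where

$$\hat q(z)=q(z)-M\sum_{y\text{ random}}|z_{S_y}-y|.$$

Apart from $\hat q$ and the error, the expectation of (5) is a constant, which we take as $C$.

An irregular schedule earns at most $\sum_j(2+\lambda_j)-1+O(\epsilon)$, since every $2+\lambda_j\ge1$. For small $\epsilon$ this is less than any regular schedule earns. So (5) is an upper bound for every schedule.

**Proof of (I2).** Given a policy, set each chosen variable $y$ equal to $z_{S_y}$. This depends only on earlier random variables, so it defines a strategy. We claim that $\hat q(z)$ is at most its score.

The first sum in $q$ is at most $M-1$. Every other summand of $\hat q$ is either zero or at most $-M$. If one of these is nonzero, then $\hat q<0$ and the claim holds.

Otherwise $z_{S_y}=y$ for every variable, and a wire can have $z_i=1$ only if its literal is true. A tester then contributes at most 1, and contributes a positive amount only if its term is true. This proves the claim.

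**Proof of (I1).** Given a strategy, let $z_j$ be the truth value of the literal or term belonging to job $j$. This value is known by the first slot of $j$. The resulting regular schedule has $\hat q$ equal to the score.

Both inequalities hold with scale $\epsilon$ and error $O(\epsilon)$. Choose $\epsilon$ so that the error is at most $\iota$. ∎

## B Proof of Lemma 2

Here $O(\cdot)$ hides factors polynomial in $J,T,R$ and $1/\epsilon$. We choose a small $\zeta>0$, and then a smaller $\eta>0$.

**Construction.** If $\omega_1=\omega_2=\cdots$, put $\beta_t=1$. Otherwise put $\beta_t=\zeta^t$. Let $L=2T+2$. The gifts are

$$Z_t=2t-1-\delta_tb_t,\qquad \delta_t=\frac{\eta\,\alpha_t}{\epsilon\, d\,\beta_t}.$$

Seeing $Z_t$ is the same as seeing $\alpha_tb_t$, and $Z_1=1$.

The prize $X_j$ takes values in $\{0,2,\dots,L\}$. For $a=1,\dots,T+1$, let

$$P(X_j\ge2a)=\pi_{ja}=\pi_a+\eta\,\xi_{ja},\qquad \pi_a=\epsilon+(T+1-a)\zeta.$$

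We take $\xi_{j,T+1}=0$, so that $P(X_j=L)=\epsilon$.

To define the other $\xi_{ja}$, put $A_i=2\omega_0-\omega_i-\omega_{i+1}$ and $r_{j,T+1}=0$, and solve

$$\sum_{a=1}^sA_{s-a}\,\xi_{ja}=\frac{r_{j,s+1}-r_{js}}{\beta_s},\qquad s=1,\dots,T. \tag{6}$$

This system is triangular with diagonal $A_0=d>0$, and does not involve $\eta$. The rents and rebates are

$$\Gamma_s=2\omega_0\sum_{a=1}^{T+1}\pi_a-\sum_{a=1}^sA_{s-a}\pi_a,\qquad g_j=-2\omega_0\,\eta\sum_{a=1}^{T}\xi_{ja}.$$

Since $A_i$ is nondecreasing, $\Gamma_s-\Gamma_{s+1}\ge A_0\pi_{s+1}\ge d\epsilon$.

We require $(T+1)\zeta\le\frac14$, and choose $\eta$ so that

$$\eta|\xi_{ja}|\le\zeta/2,\qquad \delta_t<1,\qquad \eta(R+1)<2\epsilon d\beta_T. \tag{7}$$

Then $\pi_{ja}$ is nonincreasing in $a$ and lies in $(0,1)$, so the distribution of $X_j$ is well defined. Also $\pi_{ja}=\epsilon+O(\zeta)$, and $2t-2<Z_t<2t$.

**The gain from opening a job.** Write $Z_{\le s}$ for the multiset of the first $s$ gifts. Expand $v(h_s)$ as $v(Z_{\le s})$ plus the increments due to the jobs, in the order they were opened.

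It follows that the value of any policy is the constant $C=\sum_s\beta_sEv(Z_{\le s})$ plus the expected sum of the *gains* of the jobs it opens. If job $j$ is opened in period $t$, and $f$ is the multiset of prizes from earlier jobs, its gain is

$$G_j(t,f)=\sum_{s=t}^T\beta_s\Big(E\big[v(X_j\mid f+Z_{\le s})\,\big|\,Z_1,\dots,Z_t\big]-\Gamma_s+g_j\Big).$$

Here $f$ is held fixed in the expectation.

We first compute $G_j(t,\varnothing)$, using (3). On the interval $[2a-2,2a)$ we have $P(X_j>\tau)=\pi_{ja}$.

- If $a>s$, none of the first $s$ gifts exceeds $\tau$.
- If $a\le s$, then $s-a+1$ of them exceed $\tau$ on a part of length $1-\delta_ab_a$. On the rest of the interval, $s-a$ of them do.

So, given the gifts, the expectation of $v(X_j\mid Z_{\le s})$ is

$$2\omega_0\sum_{a=1}^{T+1}\pi_{ja}-\sum_{a=1}^sA_{s-a}\pi_{ja}+\sum_{a=1}^s\pi_{ja}\,\delta_ab_a\,(\omega_{s-a}-\omega_{s-a+1}).$$

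By (6), the first two sums, less $\Gamma_s-g_j$, equal $\eta(r_{js}-r_{j,s+1})/\beta_s$. In the third sum, signs with $a>t$ have conditional mean zero. Summing over $s\ge t$ gives

$$G_j(t,\varnothing)=\eta\, r_{jt}+\eta\sum_{a\le t\le s}\alpha_ab_a\,\frac{\pi_{ja}}{\epsilon}\,\frac{\beta_s}{\beta_a}\,\frac{\omega_{s-a}-\omega_{s-a+1}}{d}.$$

The summand with $a=s=t$ is $\alpha_tb_t+O(\zeta)$. Every other summand has $s>a$. It vanishes if $\omega_1=\omega_2=\cdots$, and otherwise it is $O(\zeta)$ because $\beta_s/\beta_a\le\zeta$. Hence

$$G_j(t,\varnothing)=\eta\,\big(r_{jt}+\alpha_tb_t+O(\zeta)\big). \tag{8}$$

Take $\zeta$ small enough that this $O(\zeta)$ term has modulus at most 1. By (3), for every $f$,

$$G_j(t,f)\le G_j(t,\varnothing)\le\eta(R+1). \tag{9}$$

If $f$ contains $L$, then on $[2T,2T+2)$ the integrand in (3) falls from $\omega_0$ to at most $\omega_1$. So by (7),

$$G_j(t,f)\le G_j(t,\varnothing)-2\epsilon d\beta_T<0. \tag{10}$$

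**Proof of (I2).** A timetable policy $\sigma$ induces a queue policy $\sigma'$: do what $\sigma$ does when every job it opens has prize zero. Divide the openings made by $\sigma$ into three classes.

1. *All earlier jobs had prize zero.* Given the signs, a job with $n_j$ predecessors under $\sigma'$ is reached in this way with probability $\prod_i(1-\pi_{i1})$, the product being over those predecessors. This probability is $(1-\epsilon)^{n_j}+O(\zeta)$. By (8), these openings contribute $\eta\,(V_{\rm queue}(\sigma')+O(\zeta))$.

2. *Some earlier job had prize $L$.* By (10), these openings contribute at most zero.

3. *All other openings.* These require some job to have a prize strictly between $0$ and $L$, an event of probability $O(\zeta)$. By (9), they contribute at most $\eta\,O(\zeta)$.

**Proof of (I1).** Follow an optimal queue policy until some job has a nonzero prize, and then open no more jobs. Only the first class occurs.

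Both inequalities hold with scale $\eta$ and error $O(\zeta)$. Choose $\zeta$ so that the error is at most $\iota$.

**Sizes.** The numbers $\beta_t$ and the solution of (6) have polynomially many bits. So $\eta$ can be chosen with polynomially many bits, and the construction is efficient.

If $\omega_1=\omega_2=\cdots$, then $A_i=2d$ for $i\ge1$. The difference of consecutive left sides of (6) is then $d(\xi_{js}+\xi_{j,s-1})$, so $|\xi_{ja}|\le4RT/d$. Thus (7) can be met with $1/\eta$ polynomially bounded. The bounds on $L$, $\Gamma_t$ and $g_j$ are immediate from their definitions. ∎

## C Proof of Lemma 3

Here $O(\cdot)$ hides factors polynomial in $J,T,L,\max|\Gamma_t|$ and $\max|g_j|$. We choose a small $\theta>0$, and then a large $H$.

**Construction.** There are free boxes with certain contents: $k_1-1$ containing $H$, then $k_2-k_1-1$ containing $L$, and one containing $Z_1$. We may suppose that these are opened first. This does not lower the value of a policy or change its choices among the other boxes.

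There is also one *clock* box for each period and one box for each job. Each such box $i$ contains $H$ with probability $p_i$, and otherwise a *small prize* $Y_i\le L$. Its cost is

$$c_i=p_i(\bar wH-\gamma_i),\qquad \bar w=\tfrac12(w_{k_1}+w_{k_1+1}).$$

The parameters are as follows, with $Z_{T+1}=0$.

| box | $p_i$ | $\gamma_i$ | $Y_i$ |
|---|---|---|---|
| clock $t$ | $\theta\beta_t$ | $\Gamma_t/\theta^2$ | $Z_{t+1}$ |
| job $j$ | $\theta^2$ | $g_j/\theta^2$ | $X_j$ |

Take $\theta$ small enough that $\sum_ip_i\le\frac12$. Choose $H$ so that, for every $i$,

$$\tfrac12(w_{k_1}-w_{k_1+1})H>\frac{w_1L}{p_i}+|\gamma_i|. \tag{11}$$

Then $H>L$, and all the $c_i$ are positive.

**Step 1: when to stop.** Apply (2) at the levels between $L$ and $H$. Until a clock or job has revealed $H$, the margin of box $i$ is at least
$$p_iw_{k_1}(H-L)-c_i.$$
Afterwards it is at most
$$p_iw_{k_1+1}H+w_1L-c_i.$$
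By (11), the first bound is positive and the second is negative. So an optimal policy continues until it finds $H$ or runs out of boxes, and then stops. We consider only such policies from now on.

**Step 2: the payoff.** Let $\mathcal E$ be the event that some clock or job contains $H$. Off $\mathcal E$ all boxes are opened, so the utility does not depend on the policy.

On $\mathcal E$, Pandora finishes with $k_1$ copies of $H$ and $k_2-k_1-1$ copies of $L$ in the first $k_2-1$ ranks. Her utility is therefore a constant plus $v(h)$, where $h$ consists of $Z_1$ and the small prizes she has found.

The part of her expected cost that involves $H$ is also constant, because
$$\sum_ip_iP(i\text{ is opened})=P(\mathcal E).$$

Now draw all the $Y_i$ in advance, independently of which boxes contain $H$. Given the $Y_i$, the policy determines the order $\prec$ in which it would open the boxes if it never found $H$. Let $h_i$ consist of $Z_1$ and the $Y_{i'}$ with $i'\prec i$.

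The value of the policy is then $C_1+E[\Lambda+W]$, where

$$\Lambda=\sum_iQ_i\,p_i\gamma_i,\qquad W=\sum_iQ_i\,p_i\,v(h_i),\qquad Q_i=\prod_{i'\prec i}(1-p_{i'}).$$

The constant $C_1$ can be computed in polynomial time by (2).

**Step 3: interchanges.** Suppose $i$ immediately precedes $i'$. Interchanging them adds
$$Q_i\,p_ip_{i'}(\gamma_{i'}-\gamma_i)$$
to $\Lambda$. Here $Q_i\ge\frac12$ and $Q_i=1-O(\theta)$.

Let $\Lambda_0$ be the value of $\Lambda$ for the order that lists clocks $1,\dots,T$ and then the jobs. Any order can be reached from this one by adjacent interchanges, with each pair interchanged at most once. The effects are these.

- Putting clock $t'$ ahead of clock $t$, where $t<t'$, loses at least $\Delta=\frac12\min_{t<t'}\beta_t\beta_{t'}(\Gamma_t-\Gamma_{t'})>0$.
- Putting job $j$ ahead of clock $t$ adds $-\theta\beta_t(\Gamma_t-g_j)+O(\theta^2)$.
- Interchanging two jobs adds $O(\theta^2)$.

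Also $W=\theta\sum_t\beta_tv(h_t)+O(\theta^2)$, where the sum is over the clocks.

So $\Lambda+W=\Lambda_0+O(\theta)$ if the clocks are in order, and $\Lambda+W\le\Lambda_0-\Delta+O(\theta)$ if they are not. Choose $\theta$ so that both error terms have modulus less than $\Delta/2$.

Suppose a policy reaches, with positive probability, a point at which it first opens a clock out of turn. From that point it could instead open the remaining clocks in order and then the remaining jobs. This would increase $\Lambda+W$ for every realization of the $Y_i$. Hence optimal policies keep the clocks in order.

**Step 4: the timetable.** Policies that keep the clocks in order correspond to timetable policies. Period $t$ consists of the jobs opened after clock $t-1$ and before clock $t$, with period 1 starting at the outset. Jobs that come after clock $T$ count as never opened. The gift $Z_t$ is revealed at the start of period $t$, as required.

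For such a policy, Step 3 gives

$$\Lambda+W=\Lambda_0+\theta\sum_t\beta_t\Big[v(h_t)-\sum_{j\prec t}(\Gamma_t-g_j)\Big]+O(\theta^2).$$

The sum is exactly the payoff in the timetable problem. This proves (I1), and (I2) for optimal policies, with $C=C_1+\Lambda_0$, scale $\theta$ and error $O(\theta)$. Choose $\theta$ so that the error is at most $\iota$.

All the requirements on $1/\theta$, and the requirement (11) on $H$, can be met within the polynomial bounds stated in the lemma. In particular these numbers have polynomially many bits, so the construction is efficient. ∎
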